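\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=25mm]{geometry}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Rotating Exemptions Support Stable Cooperation\\ in Groups of Linear Size in a Repeated\\ Public Goods Game with One-Sided Mistakes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This study determines, up to constant factors, how much cooperation can be evolutionarily stable in an $n$-person public goods game that is repeated with probability $\delta$. Players observe only the total contribution. An intended contribution fails, unnoticed, with probability $\varepsilon\in[1/n,1/2]$, and defection never fails. Members hold payoff-irrelevant seat numbers, the benefit--cost ratio $b/c>1$ is fixed, and $n\ge 2b/c$. We allow mutants with arbitrary memory, disregarding only differences at histories that cannot occur. We show that the least shortfall from full cooperation among evolutionarily stable strategies is of order
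\[
\min\bigl\{1,\ \sqrt{n\varepsilon(1-\delta)}+1/n\bigr\}.
\]
We also show that, once $n\varepsilon(1-\delta)$ exceeds a constant, nobody ever contributes in any Nash equilibrium. The largest cooperating group is therefore linear in the expected number of rounds, whereas threshold strategies allow at most logarithmic size. Lastly, without seat numbers, a large group has a symmetric mixed Nash equilibrium with nearly full cooperation when the expected number of rounds is at least $n^7$.

\vspace{0.2in}\noindent\textbf{Keywords}: Evolutionary stability; Repeated public goods game; Behavioral mistakes; Group size; Aggregate monitoring
\end{abstract}

\section{Introduction}

Whether reciprocity can explain cooperation in large groups is an old question. \citet{Joshi} and \citet{BR} studied threshold strategies, which cooperate as long as enough others do, and found that only the least tolerant one resists defectors. Mistakes change such conclusions, as \citet{Boyd} showed for two players. \citet{CH} added mistakes to the $n$-person game. In their model a cooperator sometimes fails to contribute and does not notice, a defector never errs, and everyone sees only the number of contributions. They showed that tolerant threshold strategies then become evolutionarily stable within the threshold family, if the game is long enough and the error rate lies in a suitable band.

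This leaves two questions. Can cooperation in such an environment resist all mutants? And how long must the game be when the group is large? Let $T=1/(1-\delta)$ be the expected number of rounds. For threshold strategies the second answer is discouraging. One defection is hidden among about $n\varepsilon$ mistakes, and $T$ must be exponential in $n\varepsilon$.

The theory of repeated games does not say whether other strategies do much better. For fixed $\delta$, noise destroys incentives as the group grows \citep{Green,FLP,AS,PRU}. For a fixed group, asymmetric play can restore efficiency as $\delta\to1$ \citep{FLM}, typically with a loss of order $\sqrt{1-\delta}$ \citep{HT}, but these results do not track $n$. The closest work is that of \citet{SW23,SW26}, who let monitoring, patience and group size vary together. Under independent player-level noise, they show that cooperation fails when the channel capacity of the signal per player is much smaller than $1-\delta$. For a count, this criterion leaves room for groups roughly linear in $T$. However, their near converse rests on an identification condition, as when individuals are monitored at random, and they find that purely collective incentives are far weaker. Nor is asymmetric play always a remedy. With a Gaussian aggregate signal and frequent actions it can fail completely \citep{SS}.

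In this paper we close the gap between logarithmic and linear size for the errors and information of Choi and Huhh. We give each member a seat number that does not affect payoffs and whose holder's actions nobody observes. We fix the benefit--cost ratio $b/c>1$ and assume $n\ge2b/c$ and $1/n\le\varepsilon\le1/2$. The least shortfall from full cooperation that is evolutionarily stable, against all mutants whose behavior can ever differ from the resident's, is then of order $\min\{1,\sqrt{n\varepsilon/T}+1/n\}$. In particular, a large group can cooperate almost fully if and only if the number of mistakes per round is small compared with the number of rounds.

Our strategy has two parts. In the first, a small team is exempt from contributing, and high counts move the right of exemption to those who are working. The idea of a non-working party who absorbs the incentives of a team is due to \citet{Holm}. \citet{KOS} showed that transferring a privilege to shirk can be optimal in a repeated team with binary output. The second part is, to our knowledge, new. A long run of bad luck leaves the members with unequal claims, and collective punishment inflates the inequality. We remove it by calling on ever smaller subgroups, down to subgroups so small that their count is informative. This step uses the assumption that defectors do not err.

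Section 2 sets up the model and records the logarithmic limit on identical behavior. Section 3 presents the strategy and shows that its shortfall has the optimal order. Section 4 turns to mixed equilibria. It shows that they cannot exceed linear size, and that polynomial size is possible in Nash equilibrium even without seats.

\section{An $n$-Person Public Goods Game with Behavioral Errors}

Groups of $n$ are drawn at random from a large population. In round $t=0,1,\dots$, player $i$ either \emph{works} ($A_{it}=1$) or \emph{rests} ($A_{it}=0$). A worker contributes ($X_{it}=1$) with probability $q=1-\varepsilon$, independently of everything else. A resting player contributes nothing. The \emph{count} is $S_t=\sum_iX_{it}$, and player $i$ receives $bS_t/n-cX_{it}$. Players observe the counts and remember their own choices, but observe neither their own mistakes nor their realized payoffs. The game continues with probability $\delta\in(0,1)$. There is no communication and no public randomization.

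We write
\[
\beta=\frac bc,\qquad T=\frac1{1-\delta},\qquad \lambda=n\varepsilon,\qquad \kappa=\frac{\lambda}{T},
\]
and assume throughout the paper that
\begin{equation}\label{standing}
\beta>1,\qquad n\ge2\beta,\qquad 1/n\le\varepsilon\le1/2.
\end{equation}
The notation $x\lesssim y$ means $x\le Cy$ for a constant $C$ that depends only on $\beta$.

We measure payoffs in units of $qc$. If $a$ players work, player $i$ expects $\beta a/n-A_i$ in that round. The gain from resting is $\gamma=1-\beta/n\in[1/2,1)$. With $M_t=\sum_iA_{it}$, the \emph{shortfall} is
\[
\theta=1-\frac1T\sum_{t\ge0}\delta^t\,\frac{\E M_t}{n}.
\]
The average payoff is $(1-\theta)(\beta-1)T$, so $\theta$ is the fraction of the gains from cooperation that is lost.

When a group forms, its members receive the seats $1,\dots,n$ in random order. This is our only addition to the game of \citet{CH}. It is an uncorrelated asymmetry in the sense of \citet{MSP}, and it is implicit in the usual definition of a repeated game. A strategy assigns a probability of working to each seat and each history of counts and own choices.

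Call a mutant \emph{silent} if it agrees with the resident strategy at every seat and history that has positive probability in a group of residents. A silent mutant behaves exactly like a resident in any mixture of the two. A strategy is \emph{evolutionarily stable} if every mutant that is not silent earns strictly less than the resident whenever its population share is positive and small enough. Any sequence of counts that can be produced by withholding contributions can also be produced by mistakes, so a resident's response to defection is always exposed to selection. Always resting is evolutionarily stable and has $\theta=1$.

An evolutionarily stable strategy is a Nash equilibrium and is pure at all histories that occur. This is the argument of \citet{Selten}. A mutant that differs in only one seat meets resident behavior whenever it holds that seat. The resident must therefore be a strictly better reply in that seat than any alternative that is not silent, which rules out mixing.

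Two elementary facts will be used repeatedly. First, for a worker,
\begin{equation}\label{mgf}
\E e^{x(X_i-q)}\le e^{\varepsilon x^2}\qquad(|x|\le1).
\end{equation}
Second, suppose that $a$ players are to work, and let $S_{-i}$ be the count of the players other than $i$. The effect of $i$'s working on the mean of a function $y$ of the count is
\[
\partial_iy=q\,\E[y(S_{-i}+1)-y(S_{-i})].
\]
For a worker, $\Cov(y(S),S)=a\varepsilon\,\partial_iy$. In a pure equilibrium, let $V_i'(S)$ be the payoff of $i$ from the next round on. A worker can rest and then continue as if he or she had worked, so $\delta\,\partial_iV_i'\ge\gamma$. Hence
\begin{equation}\label{IC}
\delta\Cov(V_i',S)\ge a\varepsilon/2\qquad\text{for every worker }i.
\end{equation}

We begin with strategies that ignore seats, such as the threshold strategies. The following is a version of the known weakness of collective punishment \citep{RMM,SW26}, and we include it as a benchmark.

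\begin{prop}\label{p:log}
If a pure strategy ignores seats, is a Nash equilibrium and has $\theta<1$, then $n\varepsilon\le64\beta^2\log(32\beta^2T)$.
\end{prop}

\begin{proof}
All players act alike and have the same continuation payoff $v\in[0,\beta T]$. Let $v^*>0$ be its supremum over the histories that occur, and choose one with $v>\delta v^*$. Everyone works there, so $v=\beta-1+\delta\E v'$ and $\delta\E(v^*-v')<\beta-1$. Put $\xi=nq-S$ and $x=1/(8\beta)$. By \eqref{IC},
\[
\lambda/2\le\delta\E[(v^*-v')\xi]\le2x\lambda(\beta-1)+\beta T\,\E(\xi-2x\lambda)_+.
\]
The first term is at most $\lambda/4$. By \eqref{mgf} and $z_+\le e^{xz}/x$, the second is at most $8\beta^2Te^{-\lambda x^2}$. The claim follows because $\lambda\ge1$.
\end{proof}

\section{Stable Cooperation with Rotating Exemptions}

\subsection{Introducing accounts}

Following \citet{APS}, we describe a strategy through the payoffs that it promises. All players compute the same state from the past counts. The state specifies a set $A$ of $a$ workers and an \emph{account} $V_i$ for each seat. After any count $S\in\{0,\dots,n\}$, the new accounts satisfy
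\begin{equation}\label{account}
\delta V_i'=V_i-\beta a/n+\one_A(i)+y_i(S),
\end{equation}
where $y_i$ has mean zero when everyone obeys. We say that the round has \emph{margin} $\mu>0$ if $\partial_iy_i\ge\gamma+\mu$ for every worker and $\partial_iy_i\le\gamma-\mu$ for every resting player.

\begin{lemma}\label{l:verify}
Suppose that the accounts are bounded over all states and that every round has margin $\mu$. Then the strategy is evolutionarily stable, and each seat earns its initial account.
\end{lemma}

\begin{proof}
Let player $i$ face residents. Given the past, the expectation of the current payoff plus $\delta V_i'$ is $V_i$ if $i$ obeys and at most $V_i-\mu$ otherwise. Summing over rounds, obedience earns the initial account, and any other strategy earns at least $\mu\sum_t\delta^t\Pr(i\text{ disobeys at }t)$ less. A mutant that is not silent disobeys with positive probability in some seat. It is thus strictly worse off at population share zero, and by continuity at small shares.
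\end{proof}

Giving incentives in one round is easy. The difficulty is to keep the accounts bounded after every possible sequence of counts.

\subsection{The stability of rotating exemptions}

\begin{prop}\label{p:upper}
In the game with seats, under \eqref{standing}, there is a pure evolutionarily stable strategy with
\[
\theta\lesssim\sqrt\kappa+1/n
\]
that gives every seat the same expected payoff. It remains evolutionarily stable if resting players also contribute by mistake with a sufficiently small probability $\varepsilon'>0$, which may depend on all the parameters.
\end{prop}

\begin{proof}
See Appendix A.
\end{proof}

When $\varepsilon'>0$, every sequence of counts occurs. The second statement thus shows that the result does not rest on threats that are never tested.

The strategy divides the group into $K$ teams. In an ordinary round, the members with large accounts in one team rest, and everyone else works. The workers' accounts rise and fall with the count, just enough to make working worthwhile. This cannot go on when the accounts approach the value of full cooperation, because good news can no longer be rewarded. At that point the reward is taken from the resting team, whose accounts fall about $K$ times as fast as the others rise. Its members then dislike high counts, but they are already resting and can do nothing to lower them. When their advantage is used up, another team becomes exempt.

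The square root has a simple source. An exempt account can have variance of order $K^2\lambda$ per round, or $K^2\lambda T$ over the expected length of the game. Accounts range over an interval of order $T$, so we need $K^2\lambda\lesssim T$. The exempt share $1/K$ is then of order $\sqrt\kappa$.

Bad news requires a different device. When the accounts become low, the group could rest until they recover. However, each round of rest multiplies all accounts, and their differences, by $1/\delta$. Repeated bad runs would make the differences unbounded. We therefore level the accounts first. Some of the players with low accounts work, and other players with low accounts absorb the noise. As the lowest accounts become concentrated in fewer hands, the working set shrinks, and so does its noise. In the end a subgroup of at most $1/(2\varepsilon)$ players may work alone, and it makes no mistake at least half of the time. The allowances needed at the successive scales form a geometric series, which is why no logarithmic factor is lost.

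\subsection{Errors and the least stable shortfall}

No stable strategy does better by more than a constant factor.

\begin{prop}\label{p:lower}
Under \eqref{standing}, every pure Nash equilibrium of the game with seats has $\theta\gtrsim\min\{1,\sqrt\kappa+1/n\}$.
\end{prop}

\begin{proof}
See Appendix B.
\end{proof}

Since evolutionarily stable strategies are pure equilibria, Propositions \ref{p:upper} and \ref{p:lower} give our main result.

\begin{cor}\label{c:law}
In the game with seats, under \eqref{standing}, let $\theta^*$ be the infimum of the shortfall over all evolutionarily stable strategies. There are constants $C_1,C_2>0$, depending only on $b/c$, such that
\[
C_1\le\frac{\theta^*}{\min\{1,\ \sqrt{n\varepsilon(1-\delta)}+1/n\}}\le C_2.
\]
\end{cor}

Apart from the term $1/n$, the error rate and the group size matter only through their product. To hold the shortfall at a given level, a large group needs a number of rounds proportional to $n\varepsilon$. By Proposition \ref{p:log}, a group whose members all behave alike needs a number exponential in $n\varepsilon$.

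\section{The General Case Where Strategies Are Mixed}

A polymorphic population can be in equilibrium without being evolutionarily stable. Its members may randomize and may condition on their own past choices, which others do not see. This does not raise the order of the maximal group size.

\begin{prop}\label{p:nash}
Under \eqref{standing}, there is a constant $C_3$, depending only on $b/c$, such that every Nash equilibrium, with or without seats, has the following properties.
\begin{enumerate}
\item[(i)] If $\kappa>C_3$, then with probability one nobody ever works.
\item[(ii)] If $\kappa\le1/2$, then $\theta\gtrsim\sqrt{\kappa/\log(1/\kappa)}$.
\end{enumerate}
\end{prop}

\begin{proof}
See Appendix C.
\end{proof}

The proof starts from a variance bound of the kind used by \citet{FLP} and \citet{SW23}. Such a bound makes cooperation small. To make it exactly zero, we show that the fluctuation of payoffs is at most proportional to the amount of cooperation itself. A logarithmic gap like that between (ii) and Proposition \ref{p:lower} also appears in \citet{SW25}.

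Mixing does have one use, which is to replace the seats. The next result concerns the game of \citet{CH} with nothing added.

\begin{prop}\label{p:noseats}
Assume \eqref{standing}. If $n$ exceeds a constant depending only on $b/c$ and $T\ge n^7$, then the game without seats has a symmetric mixed Nash equilibrium with $\theta\lesssim1/n$.
\end{prop}

\begin{proof}
See Appendix D.
\end{proof}

The players assign seats to themselves by volunteering at random times. Because they do not notice their own mistakes, two of them may believe that they hold the same seat. However, once $n$ separate volunteers have been counted, it is certain that this has not happened. We do not claim that this equilibrium is evolutionarily stable, or that the exponent 7 is optimal.

\section{Conclusion}

We asked how much cooperation is evolutionarily stable when contributions fail unnoticed, defection never fails, and only the total is observed. With seat numbers and under \eqref{standing}, the answer is governed by the ratio of mistakes per round to the expected number of rounds. The least stable shortfall is of the order of the square root of this ratio, plus the share of one player, and cooperation vanishes altogether when the ratio exceeds a constant. The logarithmic limit on group size under threshold strategies thus comes from the requirement that everyone behave alike. Anonymous monitoring alone does not impose it.

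Our constants are large and have not been optimized, so the results describe scaling and give no useful numbers for small groups. They concern the existence of stable strategies and do not show that evolution reaches them. They do not cover mistaken contributions at a fixed rate. Whether linear size can be evolutionarily stable without seats remains open.

\appendix

\section{The Proof of Proposition \ref{p:upper}}

We describe the rounds of the strategy in three lemmas and assemble them at the end. Let $K\ge2$ be a power of two, and put
\[
J=\lceil128\lambda\rceil,\quad L=3KJ,\quad G^*=2000K^2J,
\]
\[
W^*=\Bigl(\beta\Bigl(1-\frac1K-\frac1n\Bigr)-1\Bigr)T,\quad W_1=W^*-\frac{2G^*}K.
\]
We will choose $K$ so that
\begin{equation}\label{large}
W^*\ge500\beta G^*.
\end{equation}
This implies $T\ge500G^*$, $\delta\ge0.9$ and $W_1\ge\frac34W^*$.

Let $N$ be the least power of two with $N\ge\max\{K,4\lambda\}$, so that $N\le4K\lambda$. Seat $i$ belongs to \emph{cell} $i\bmod N$ and to \emph{team} $i\bmod K$. Each team is a union of cells and has at most $n/K+1$ members. Each cell has at most $\lceil1/(4\varepsilon)\rceil\le1/(2\varepsilon)$ members. The members of a cell act alike and have the same account, so we index accounts by cells. Empty cells have accounts too, which follow the same formulas. Ties are broken by index.

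For a round with $a$ workers and an integer $r\ge1$, let $\chi_r(S)$ be the count clipped to $[a-r,a]$, minus the mean of this clipped count. The function $\chi_r$ has increments 0 or 1. Its values lie in an interval of length $r$ containing 0, and its variance is at most $a\varepsilon$. For a worker,
\begin{equation}\label{clip}
\partial_i\chi_r=q\Pr(\text{the other workers make fewer than $r$ mistakes}).
\end{equation}

\subsection*{Ordinary rounds}

The state consists of a base $W$ and credits $g_j$, and the accounts are $V_j=W+g_j$. Let $G$ be the sum over teams of the largest credit in the team. Define a convex function $\Psi$ by $\Psi(W)=0$ for $W\le W_1$ and
\[
\Psi'(W)=\min\{K,(W-W_1)/J\}\qquad(W\ge W_1).
\]
A state is \emph{admissible} if all credits are nonnegative and $G+\Psi(W)\le G^*$. Since $\Psi(W)\ge K(W-W_1)-K^2J/2$, an admissible state has $W\le W^*$.

Put $\eta=1/(8J)$ and $s=(\gamma+\eta/4)/q$, so that $\eta<s<2.01$. An ordinary round has two steps.
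\begin{enumerate}
\item If $G<2KL$, lower $W$ by $(2KL-G)/K$ and raise every credit by the same amount. This changes no account.
\item Take the team that holds the largest credit, which is now at least $2L$. Its cells with credit at least $L$ rest, and all other cells work. With $\chi=\chi_J(S)$, set
\begin{align*}
\delta W'&=W-(\beta a/n-1)+s\chi,\\
d&=1+\eta\chi+\delta\bigl(\Psi(W')-\E\Psi(W')\bigr).
\end{align*}
Set $\delta g_j'=g_j-d$ for resting cells and $\delta g_j'=g_j$ for working cells.
\end{enumerate}

\begin{lemma}\label{l:ordinary}
From an admissible state with $W\ge W^*/2$, an ordinary round satisfies \eqref{account} and has margin $\eta/16$. After every count, the new state is admissible and $W'\ge W^*/2-G^*-\beta$.
\end{lemma}

\begin{proof}
Equation \eqref{account} holds with $y_i=s\chi$ for workers and
\[
y_i=(s-\eta)\chi-\delta\bigl(\Psi(W')-\E\Psi(W')\bigr)
\]
for resting players. By Chebyshev's inequality, the other workers make $J$ or more mistakes with probability at most $\lambda/(J-\lambda)^2\le\eta/8$. By \eqref{clip}, a worker has
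\[
\partial_iy_i\ge(\gamma+\eta/4)(1-\eta/8)\ge\gamma+\eta/16.
\]
Since $\Psi(W')$ is nondecreasing in $S$, a resting player has $\partial_iy_i\le q(s-\eta)\le\gamma-\eta/4$.

Step 1 preserves admissibility. If the lowered base is at least $W_1+KJ$, then $G+\Psi(W)$ is unchanged. Otherwise its new value is at most $2KL+K^2J/2\le G^*$.

In Step 2 we have $|d|\le1+1/8+KsJ\le L$. The credits therefore stay nonnegative, and the largest credit of the resting team remains the largest in that team. Thus $G'=(G-d)/\delta$ and
\[
G'+\Psi(W')=\frac{G-1-\eta\chi}{\delta}+\E\Psi(W').
\]
The first term is at most $(G-7/8)/\delta\le G-3/4$, because $G/T\le1/8$. For the second, note that $\beta a/n-1\ge W^*/T\ge W/T$, so $\E W'\le W$. As $\Psi'$ is $1/J$-Lipschitz,
\[
\E\Psi(W')\le\Psi(W)+\frac{\Var W'}{2J}\le\Psi(W)+\frac{6\lambda}{2J}\le\Psi(W)+\frac14.
\]
The new state is thus admissible. Finally, the base falls by at most $2L$ in Step 1 and by at most $\beta+sJ$ in Step 2, and $2L+sJ\le G^*$.
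\end{proof}

\subsection*{Leveling rounds}

Place the cells at the leaves of a complete binary tree. Identify each node $\nu$ with the set of cells below it, let $|\nu|$ be their number, and put $w=5000$. For a leaf $j$, set $m_j(V)=V_j$. If the children of $\nu$ have values $x$ and $y$, set
\[
m_\nu(V)=\frac{x+y-h_\nu(x-y)}2,\qquad
h_\nu(z)=\begin{cases}|z|&\text{if }|z|\ge w|\nu|,\\[2pt]
\dfrac{z^2+w^2|\nu|^2}{2w|\nu|}&\text{otherwise.}\end{cases}
\]
Here $h_\nu$ is Huber's smoothing of the absolute value. The value $m(V)$ at the root is a smoothed minimum of the accounts. The \emph{weight} of a node $\nu$ is $\varphi_\nu'(0)$, where $\varphi_\nu(t)=m(V+t\one_\nu)$.

\begin{lemma}\label{l:soft}
The function $m$ is continuously differentiable and nondecreasing, and $m(V+t\one)=m(V)+t$. The root has weight 1, and the weight of an internal node is the sum of its children's weights. Moreover:
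\begin{enumerate}
\item[(a)] $\min V-wN/2\le m(V)\le\min V$;
\item[(b)] $\varphi_\nu'$ takes values in $[0,1]$ and is Lipschitz with constant $1/(2w|\nu|)$;
\item[(c)] a cell with $V_j\ge\min V+2wN$ has weight zero.
\end{enumerate}
\end{lemma}

\begin{proof}
The partial derivatives of $m_\nu$ in $x$ and $y$ are $(1\mp h_\nu'(x-y))/2$. They are continuous and nonnegative and sum to one, which gives the opening claims. Also $\min\{x,y\}-w|\nu|/4\le m_\nu\le\min\{x,y\}$. The sizes of the nodes on a path from the root sum to less than $2N$, so (a) follows.

The derivative $\varphi_\nu'$ is a product with one factor in $[0,1]$ for each proper ancestor $\nu'$ of $\nu$. That factor is Lipschitz in $t$ with constant $1/(2w|\nu'|)$. Summing over the ancestors gives (b).

If the partial derivative in $x$ is positive, then $x-y<w|\nu|$, and hence $x-m_\nu\le w|\nu|$. A cell of positive weight therefore has $V_j<m(V)+2wN$, which gives (c).
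\end{proof}

Define the \emph{spread} of the accounts by $D(V)=\max V-m(V)$.

\begin{lemma}\label{l:level}
If $D(V)>4wN$, there is a round that satisfies \eqref{account}, has margin $1/2$, and after every count gives
\[
D(V')\le\frac{D(V)-1/4}{\delta},\qquad|\delta\max V'-\max V|\le\beta+4.
\]
\end{lemma}

\begin{proof}
Call a cell \emph{low} if $V_j<\min V+3wN$, and \emph{high} otherwise. By Lemma \ref{l:soft}(a), $\max V$ exceeds every low account by at least $wN/2$.

Start at the root and move to the heavier child until the weight is at most $3/4$ or a leaf is reached. Let $\nu$ be the node reached and $\varphi=\varphi_\nu$. In each of two cases we define a vector $U$ and set $\delta V'=U-(\beta a/n)\one$.

(i) \emph{The weight of $\nu$ lies in $[3/8,3/4]$.} The low cells in $\nu$ work and all others rest, so $a\varepsilon\le|\nu|/2$. Put
\[
t=1+64\chi_{|\nu|}(S),\qquad f=\varphi(t)-\E\varphi(t),\qquad
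U_j=\begin{cases}V_j+t\one_\nu(j)-f&\text{if $j$ is low,}\\ V_j&\text{if $j$ is high.}\end{cases}
\]
Then $|t|\le65|\nu|$, $|f|\le64|\nu|$, $\E t=1$ and $\E t^2\le2049|\nu|$.

A resting player has $y_i=-f$ or $y_i=0$, so $\partial_iy_i\le0$. A worker has $y_i=t-1-f$. By Lemma \ref{l:soft}(b), $\varphi'\le7/8$ on $[-65|\nu|,65|\nu|]$. Hence $y_i$ rises by at least 8 whenever $\chi_{|\nu|}$ rises by one. By Markov's inequality the probability in \eqref{clip} is at least $1/2$. Thus $\partial_iy_i\ge8q/2\ge2$.

The vectors $U$ and $V+t\one_\nu-f\one$ differ only at high cells. On the segment joining them, every coordinate is within $129N$ of its value in $V$. The high cells therefore have weight zero along the whole segment, by Lemma \ref{l:soft}(c). It follows that, after every count,
\[
m(U)=\varphi(t)-f=\E\varphi(t)\ge m(V)+\frac38-\frac{\E t^2}{4w|\nu|}\ge m(V)+\frac14.
\]
Since $129N<wN/2$, we also have $\max U=\max V$.

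(ii) \emph{The node $\nu$ is a single cell of weight above $3/4$.} Only this cell works, so $a\varepsilon\le1/2$. Give every cell the same
\[
y(S)=4\bigl(\one\{S=a\}-q^a\bigr),\qquad\text{so that}\qquad U=V+\one_\nu+y\one.
\]
A worker has $\partial_iy=4q^a\ge2$. A resting player has $\partial_iy=4q^a(a\varepsilon-q)\le0$. By Lemma \ref{l:soft}(b), $\varphi(1)\ge m(V)+1/4$. The working cell has positive weight and so is low, which gives $\max U=\max V+y$.

In both cases the margin is at least $1/2$, $D(U)\le D(V)-1/4$ and $|\max U-\max V|\le4$. It remains to show $D(V')\le D(U)/\delta$. Adding a constant to all coordinates does not change $D$, so we may suppose that $\min U=0$ and $V'=U/\delta$. Then $m(U)\le0$, and monotonicity gives $m(U/\delta)\ge m(U)\ge m(U)/\delta$, as required.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:upper}]
Start with $W=W_1$ and all credits zero, and repeat the following cycle.
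\begin{enumerate}
\item Play ordinary rounds as long as $W\ge W^*/2$.
\item Play leveling rounds as long as $D(V)>4wN$.
\item As long as $\min V<W^*/2$, let everyone rest and set $V'=V/\delta$. Then put $W=\min V$ and $g_j=V_j-W$.
\end{enumerate}
A round in stage 3 has $y_i=0$ and margin $1/2$. All rounds therefore have margin $\eta/16$. We check that, whatever the counts, the accounts stay bounded and stage 3 ends in an admissible state.

By Lemma \ref{l:ordinary}, the states of stage 1 are admissible, and hence their accounts are bounded. If the stage ends, then $|\max V-W^*/2|\le G^*+\beta$ and $D\le G^*+wN/2\le2G^*$.

Since $2G^*/T\le1/8$, Lemma \ref{l:level} shows that each leveling round lowers $D$ by at least $1/8$. There are thus at most $16G^*$ such rounds. While $0\le\max V\le W^*$, each of them moves $\max V$ by at most $(2\beta+4)/\delta\le7\beta$. By induction, all accounts stay within $116\beta G^*$ of $W^*/2$. By \eqref{large} they lie in $[W^*/4,3W^*/4]$.

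Stage 3 therefore multiplies the accounts by at most $2/\delta\le3$. It ends with $W^*/2\le W\le3W^*/4\le W_1$ and
\[
G\le12wKN\le48wK^2\lambda\le G^*.
\]
This state is admissible.

By Lemma \ref{l:verify}, the strategy is evolutionarily stable and every seat earns $W_1$. From $W_1=(1-\theta)(\beta-1)T$ we obtain
\[
\theta\le\frac{\beta}{\beta-1}\Bigl(\frac2K+\frac1n\Bigr).
\]
Let $K$ be the largest power of two with $K^2\le(\beta-1)/(4\cdot10^8\beta\kappa)$. If $\sqrt\kappa+1/n$ is below a constant depending on $\beta$, then $K\ge2$ and
\[
W^*\ge(\beta-1)T/2\ge2\cdot10^8\beta K^2\lambda\ge500\beta G^*.
\]
So \eqref{large} holds, and $\theta\lesssim\sqrt\kappa+1/n$. If $\sqrt\kappa+1/n$ is above that constant, always resting satisfies the proposition.

Lastly, let resting players contribute with probability $\varepsilon'$. The strategy is already defined for all counts. The two games can be coupled so that they first differ in any given round with probability at most $n\varepsilon'$. Hence the payoff from either action, followed by obedience, changes by $\lesssim n\varepsilon'T^2$, uniformly over states. For small $\varepsilon'$ a single disobedience still costs at least $\eta/32$. The proof of Lemma \ref{l:verify} then applies, with the new continuation payoffs as accounts.
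\end{proof}

\section{The Proof of Proposition \ref{p:lower}}

Write $\av{x}=\frac1n\sum_ix_i$. We may assume that someone works at some history. Continuation payoffs lie in $[-T,\beta T]$, so this requires $\delta(\beta+1)T\ge\gamma$. Hence $\delta\gtrsim1$.

We consider only histories of counts that occur with positive probability. At such a history, let $r_i\in[0,1]$ be the expected number of remaining rounds in which $i$ rests, divided by $T$. Initially $\av r=\theta$, and at every history
\[
V_i=T(\beta-1-\beta\av r+r_i).
\]
Let $B$ be the set of players who now rest, and let $\rho=|B|/n$. Let $r_i'$ be the value of $r_i$ after the next count, and put
\[
p_i=\E r_i',\qquad z_i=r_i'-p_i,\qquad\psi_i=\Cov(r_i',S).
\]
Since $r_i=(1-\delta)\one_B(i)+\delta p_i$, we have
\begin{equation}\label{drift}
p_i-r_i=\frac{p_i-\one_B(i)}T,\qquad p_i\le\frac{r_i}\delta.
\end{equation}
By \eqref{IC}, every worker has $\psi_i-\beta\av\psi\ge(1-\rho)\kappa/2$. Summing over workers gives
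\begin{equation}\label{sumIC}
\tfrac12(1-\rho)^2\kappa\le\bigl(1-\beta(1-\rho)\bigr)\av\psi-\av{\one_B\psi}.
\end{equation}
The next two lemmas apply this inequality at two nearly extreme histories.

\begin{lemma}\label{l:root}
$\theta\gtrsim\min\{1,\sqrt\kappa\}$.
\end{lemma}

\begin{proof}
Let $f(x)=x-x^2/4$. On $[0,1]$ we have $3x/4\le f(x)\le x$ and $1/2\le f'(x)\le1$. Let $F\le\theta$ be the infimum of $\av{f(r)}$ over histories, and choose a history with $\av{f(r)}\le F+\theta/T$. There $\av r\le3\theta$, and so $\av p\lesssim\theta$. By concavity and \eqref{drift},
\[
\av{f(p)}\le F+\frac{\theta+\av p-\rho/2}{T}.
\]
Put $\Lambda=\av{f'(p)z}$, which has mean zero. After every possible count,
\[
F\le\av{f(r')}=\av{f(p)}+\Lambda-\av{z^2}/4.
\]
Combining the two displays,
\[
\frac{\av{z^2}}4+\frac{\rho}{2T}\le\Lambda+\frac{\theta+\av p}{T}.
\]
Taking expectations gives $\rho\lesssim\theta$ and $\E\av{z^2}\lesssim\theta/T$. The same inequality bounds $\Lambda$ from below, so $\E|\Lambda|\lesssim\theta/T$. Also $\E\Lambda^2\le\E\av{z^2}\lesssim\theta/T$.

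The centered count has second moment at most $\lambda$ and fourth moment at most $3\lambda^2+\lambda\le4\lambda^2$. The Cauchy--Schwarz inequality gives $\av{\psi^2}\le\lambda\E\av{z^2}\lesssim\theta\kappa$, and then
\[
|\av{\one_B\psi}|+|\av{p\psi}|\lesssim\theta\sqrt\kappa.
\]
H\"older's inequality and $\lambda\ge1$ give
\[
|\Cov(\Lambda,S)|\le(\E|\Lambda|)^{1/2}(\E\Lambda^2)^{1/4}(4\lambda^2)^{1/4}\lesssim(\theta\kappa)^{3/4}.
\]
Since $\av\psi=\Cov(\Lambda,S)+\av{p\psi}/2$, inequality \eqref{sumIC} yields
\[
(1-\rho)^2\kappa\lesssim\theta\sqrt\kappa+(\theta\kappa)^{3/4}.
\]
If $\rho\ge1/2$, then $\theta\gtrsim1$. Otherwise $\theta\gtrsim\kappa^{1/2}$ or $\theta\gtrsim\kappa^{1/3}$. Each alternative proves the lemma.
\end{proof}

\begin{lemma}\label{l:one}
$\theta\gtrsim1/n$.
\end{lemma}

\begin{proof}
Let $r_*\le\theta$ be the infimum of $\av r$, and choose a history with $\av r\le r_*+\theta/T$. Again $\av p\lesssim\theta$, and \eqref{drift} gives
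\[
0\le\E\av{r'}-r_*\le\frac{\theta+\av p-\rho}T.
\]
Thus $\rho\lesssim\theta$, which proves the claim if anyone rests. If everyone works, \eqref{sumIC} gives
\[
\frac\kappa2\le-(\beta-1)\av\psi=(\beta-1)\,\E\bigl[(\av{r'}-r_*)(nq-S)\bigr]\lesssim\frac{n\theta}T.
\]
Hence $\theta\gtrsim\varepsilon\ge1/n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:lower}]
Add the bounds of Lemmas \ref{l:root} and \ref{l:one}.
\end{proof}

\section{The Proof of Proposition \ref{p:nash}}

Fix a Nash equilibrium. Put $Y_i=\sum_t\delta^tA_{it}$ and
\[
\zeta_{it}=A_{it}\Bigl(\frac{S_t}{M_t}-q\Bigr),\qquad Z_i=\sum_{t<T}\zeta_{it},
\]
with $\zeta_{it}=0$ if $M_t=0$. Given the past and the choices in round $t$, the variable $\zeta_{it}$ has mean zero, and $\av{\zeta_t^2}$ has mean at most $\varepsilon/n$. There are at most $2T$ rounds with $t<T$, so
\begin{equation}\label{Zvar}
\E\av{Z^2}\le2T\varepsilon/n=2\varepsilon^2/\kappa.
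\end{equation}
This bound and the next lemma also hold conditionally on any history of counts that has positive probability, with time counted from that history.

\begin{lemma}\label{l:nash}
For all $i$ and $t$,
\begin{equation}\label{IR}
\E\Bigl[X_{it}\sum_{s\ge t}\delta^sX_{is}\Bigr]\le\beta\,\E\Bigl[X_{it}\sum_{s\ge t}\delta^s\frac{S_s}n\Bigr].
\end{equation}
Moreover,
\begin{equation}\label{score}
\frac\varepsilon2\sum_{t<T}\delta^t\frac{\E M_t}n\le\E\bigl\langle Z\,(\beta\av Y-Y)\bigr\rangle.
\end{equation}
\end{lemma}

\begin{proof}
Let $U_{it}=\sum_{s\ge t}\delta^s(\beta S_s/n-X_{is})$. Condition on the history of player $i$ and on $A_{it}=1$. Let $U^1$ and $U^0$ be the means of $U_{it}$ given $X_{it}=1$ and $X_{it}=0$. The player can obtain $U^0$ by resting and then continuing as if he or she had worked, and can obtain at least 0 by resting forever. Hence $qU^1+\varepsilon U^0\ge\max\{U^0,0\}$, which implies $U^1\ge U^0$ and $U^1\ge0$. The second inequality gives \eqref{IR}.

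The first gives $\E[A_{it}(X_{it}-q)U_{it}]\ge0$. Round $t$ contributes $-\gamma\varepsilon q\delta^t\E A_{it}$ to this expectation. Given the past, the choices in round $t$ and $S_t$, the successful workers form a uniformly random subset of the workers. This subset is independent of later play, because nobody observes it. In the terms with $s>t$ we may therefore replace $A_{it}(X_{it}-q)$ by $\zeta_{it}$, and then replace each $X_{js}$ by $qA_{js}$. Since $\E[\zeta_{it}A_{js}]=0$ for $s\le t$, we obtain
\[
\gamma\varepsilon\delta^t\E A_{it}\le\E[\zeta_{it}(\beta\av Y-Y_i)].
\]
Sum over $t<T$ and average over $i$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:nash}]
(i) Suppose that someone works with positive probability. Let $y\le T$ be the supremum, over histories of counts that occur, of the conditional mean of $\av Y$ counted from that history.

We first show that $y\gtrsim1$. Let $t$ be the first round in which someone may work. All earlier counts are zero, so the $X_{it}$ are independent across players. Hence $\E S_t^2\le\E S_t(1+\E S_t)\le\E S_t(1+ny)$. Summing \eqref{IR} over $i$ gives
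\[
\E S_t\le\beta\,\E[S_t(S_t/n+y)]\le\beta(1/n+2y)\,\E S_t.
\]
As $n\ge2\beta$, it follows that $y\ge1/(4\beta)$.

Now condition on a history from which $\E\av Y\ge3y/4$, and put $\hat Y_i=\sum_t\delta^tX_{it}$. Since $\hat Y_i^2\le2\sum_t\delta^tX_{it}\sum_{s\ge t}\delta^sX_{is}$, inequality \eqref{IR} gives
\[
\E\av{\hat Y^2}\le2\beta\sum_t\delta^{2t}\,\E\Bigl[\frac{S_t}n(1+y)\Bigr]\le2\beta y(1+y).
\]
The difference $\hat Y_i-qY_i$ is a sum of martingale differences with second moment at most $\E Y_i$. Thus $\E\av{Y^2}\lesssim y+y^2\lesssim y^2$.

Because $\delta^T\le1/e$, the left side of \eqref{score} is at least $\frac\varepsilon2(3/4-1/e)y\ge\varepsilon y/6$. By \eqref{Zvar} and the Cauchy--Schwarz inequality, the right side is $\lesssim\varepsilon y/\sqrt\kappa$. Therefore $\kappa\lesssim1$.

(ii) We may assume $\theta\le1/4$. Put $R_i=1-Y_i/T$ and $P_i=(R_i+\av R)/2\in[0,1]$, so that $\E\av P=\theta$. At the start of the game the left side of \eqref{score} is at least $\varepsilon T/6$. Since $\E Z_i=0$, it follows that
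\begin{equation}\label{ZP}
\varepsilon\lesssim\E\av{|Z|P}.
\end{equation}
With \eqref{Zvar} this gives $\theta\gtrsim\kappa$, which suffices unless $\kappa$ is below a small constant.

Write $Z=Z'+Z''$, where $Z'$ collects the rounds with $M_t\ge n/2$. Since $T\ge2$, we have $\delta^t\ge1/4$ for $t<T$. The expected number of rounds $t<T$ with $M_t<n/2$ is therefore at most $8\theta T$. Hence $\E\av{(Z'')^2}\le8\theta\varepsilon^2/\kappa$ and $\E\av{|Z''|P}\lesssim\varepsilon\theta/\sqrt\kappa$.

Put $\ell=\log(1/\kappa)$ and $x=\sqrt{\kappa\ell}/(2\varepsilon)\le n/2$. Applying \eqref{mgf} round by round gives $\E e^{\pm xZ_i'}\le e^{4T\varepsilon x^2/n}=e^\ell$. The inequality $x|Z_i'|P_i\le3\ell P_i+e^{x|Z_i'|-3\ell}$ then gives $x\E\av{|Z'|P}\le3\ell\theta+2\kappa^2$. Substituting both bounds in \eqref{ZP}, we obtain
\[
1\lesssim\theta\sqrt{\ell/\kappa}+\kappa^{3/2}.
\]
For small $\kappa$ this proves the claim.
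\end{proof}

\section{The Proof of Proposition \ref{p:noseats}}

Throughout, $n$ is large and the constants in $O(\cdot)$ depend only on $\beta$. Since $\kappa\le n^{-6}$, the number $K$ chosen in Appendix A exceeds $n$. Each player then forms a separate team, and $G^*\gtrsim T$. Put $v_0=W_1+G^*/(2n)$, which is of order $T$. Every state with base $W_1$, players' credits in $[0,G^*/n]$ and zero credit in empty cells is admissible. Consequently, every vector whose coordinates are within $G^*/(2n)\gtrsim n^6$ of $v_0$ is an equilibrium payoff of the game with seats.

The group begins with a \emph{census}. Put $p=n^{-4}$ and $\pi=1-pq$. Everyone starts unseated, with a public counter $k=n$ and a clock $t=0$. To \emph{restart} is to forget the past and begin a new census.
\begin{itemize}
\item While $k\ge2$, the group restarts if $k\pi^{-t}>4n$. Otherwise each unseated player works with probability $p$, and the others rest. After a count of 1, everyone who worked takes seat $k$, and $k$ falls by one. After a larger count the group restarts.
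\item When $k=1$, the unseated players take seat 1 and work, and the others rest. If the count is 0, the group restarts. Otherwise the same actions are repeated for $n$ extra rounds. A count above 1 in any of these $n+1$ rounds causes a \emph{collapse}, after which everyone rests forever.
\item If the extra rounds pass without collapse, the census is \emph{complete}, and the group plays an equilibrium with seats. The seat awarded at history $h$ receives a payoff $v(h)$. Seat 1 receives $v_1$, plus 4 for each extra round with count 1. These numbers are chosen below.
\end{itemize}
A census lasts at most $H=O(n^4\log n)$ rounds. If everyone follows the strategy, each player takes at most one seat, and completion requires a contribution from every seat. Completion thus guarantees one player per seat, and collapse never occurs.

Call a player a \emph{duplicate} if he or she took a seat other than 1 in a round in which his or her contribution failed.

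\begin{lemma}\label{l:belief}
Before any round with $k\ge2$, and before the first round with $k=1$, a player who has followed the strategy assigns probability at most $16n^{-2}$ to the existence of a duplicate.
\end{lemma}

\begin{proof}
Condition on the counts and on the identities of the $n-k$ successful volunteers. The other $k$ players are then independent. For each of them, the likelihood of being unseated is $\pi^{t-n+k}(1-p)^{n-k}\ge\pi^t/2$, and that of being a duplicate is at most $np$. The expected number of duplicates is thus at most $2np\,k\pi^{-t}\le8n^{-2}$. By independence, this proves the claim for an unseated player.

Consider a player seated in a given round. Given the counts, he or she is the successful volunteer of that round with probability $1/n$, and is a duplicate with probability at most $8n^{-3}$. Bayes' rule gives the bound $16n^{-2}$. A player's failed attempts in rounds with count zero carry no further information.
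\end{proof}

\begin{lemma}\label{l:census}
Let all players other than $i$ follow the strategy.
\begin{enumerate}
\item[(a)] If $i$ rests until $k=1$ and then follows the strategy, the census is completed with probability at least $1/5$.
\end{enumerate}
Suppose next that $i$ has followed the strategy so far and contributes successfully in a round with $k\ge2$.
\begin{enumerate}
\item[(b)] If $i$ was unseated and follows the strategy afterwards, the census is completed with probability at least $1/(3n)$.
\item[(c)] If $i$ was seated, then whatever $i$ does afterwards, collapse has probability at least $1/(5n)$ and completion has probability $O(n^{-2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call it a clash if, in a round with $k\ge2$, one player contributes while a different player, other than $i$, works. These rounds contain at most $2n$ contributions in all, so a clash has probability at most $2n\cdot np=2n^{-2}$. By this and Lemma \ref{l:belief}, we may disregard clashes and duplicates at a cost of $O(n^{-2})$ in probability.

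The unseated players other than $i$ then leave at independent geometric times. If $k^*_t$ of them remain at time $t$, then $k^*_t\pi^{-t}$ is a nonnegative martingale. We apply the maximal inequality to it.

In (a), $k=k^*+1\le2k^*$ while $k\ge2$, and the martingale stays at most $2n$ with probability at least $1/2$. In (b), the martingale starts at no more than $(1-1/n)4n$, and $k=k^*$ afterwards. In (c), it starts at no more than $4n$, and $k\le k^*-1\le(1-1/n)k^*$ afterwards. The counter therefore reaches 1 with probability at least $1/2-O(n^{-2})$ in (a), and at least $1/n-O(n^{-2})$ in (b) and (c).

In (a) and (b), one unseated player then remains, and the census is completed with probability $q\ge1/2$. In (c), at least two remain. Each of the final rounds then causes a collapse with probability at least $1/4$, so all of them pass with probability at most $(3/4)^n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:noseats}]
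Assign the value $v_0$ to a restart. By discounting, it suffices to show that following the strategy for one census yields $v_0$ and that no deviation within the census yields more. During a census a player receives benefits $O(1)$ and pays costs $O(n)$. Delaying a continuation payoff by at most $H$ rounds costs $O(H)$, and $\delta^H\ge1/2$.

Call the behavior in Lemma \ref{l:census}(a) \emph{waiting}. Its payoff does not depend on the numbers $v(h)$. From the start of the census it is affine in $v_1$ with slope at least $1/10$. We can thus choose $v_1=v_0+O(H)$ so that waiting yields exactly $v_0$. From any later history, waiting yields $v_0+O(H)$.

Consider an unseated player who works at a history $h$ with $k\ge2$, waits if the count is zero, and otherwise follows the strategy. Among the numbers $v(\cdot)$, this player's payoff depends only on $v(h)$. By Lemma \ref{l:census}(b), it is affine in $v(h)$ with slope $\gtrsim1/n$. Choose $v(h)=v_0+O(nH)$ so that it equals the payoff from waiting at $h$. All unseated players hold the same beliefs about the others, so one choice serves them all. These payoffs can be delivered, because $nH=o(n^6)$. By backward induction, an unseated player who obeys once seated is indifferent in every round with $k\ge2$, and the strategy yields $v_0$.

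The holder of seat 1 is willing to work in the extra rounds, since $4q\delta^n\ge1$. For the first round with $k=1$, let $x$ be this player's continuation payoff after a success. Under waiting, such a success has probability $P\ge1/5$ and takes at least $n$ rounds. Hence
\[
v_0\le O(1)+P\delta^nx+(1-P)v_0.
\]
Since $\delta^{-n}\ge1+n/T$ and $v_0\gtrsim T$, it follows that $x-v_0\gtrsim n$. Working is therefore optimal in that round too.

It remains to consider a seated player who works when told to rest. Failed attempts change nothing, so we condition on the first one that succeeds. Obedience from that round would yield $v_0+O(nH)$. No continuation yields more than $\beta T$. If $k\ge2$, Lemma \ref{l:census}(c) therefore bounds the payoff from the deviation by
\[
\Bigl(1-\frac1{5n}\Bigr)v_0+O(T/n^2).
\]
This is less than the payoff from obedience, because $v_0/n\gtrsim n^6$. If $k=1$, then except with probability $O(n^{-2})$ every seat has exactly one holder. In that event the deviation causes a collapse with probability at least $1/2$, and otherwise yields at most $v_0+O(nH)$. It is again unprofitable.

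The strategy is thus a symmetric Nash equilibrium with payoff $v_0\ge W_1$. Its shortfall satisfies $\theta\lesssim\sqrt\kappa+1/n\lesssim1/n$.
\end{proof}

\end{document}
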